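\documentclass[a4paper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\csa}{FNE$_{sa}$}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{\bf The Approximability of Slot-Ad Externalities with Unlimited Memory\\ in Sponsored Search Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the cascade model of sponsored search, the probability that a user reads past an ad is a slot factor times an ad factor. Social welfare then admits both a constant-factor approximation and a quasi-polynomial time approximation scheme (QPTAS). We ask which of these guarantees survive when the probability is an arbitrary function of the slot and the ad, as in the slot-ad model of Gatti, Rocco, Serafino and Ventre. We show that a randomized QPTAS still exists, but that the constant factor is lost. If an empty slot ends the user's scan, then under the randomized Gap Exponential Time Hypothesis polynomial-time algorithms can guarantee only an $O(1/\sqrt{\log K})$ fraction of the optimum on $K$ slots. This holds even if all continuation probabilities of real ads are at least $1-1/\log K$. For those instances we give a matching randomized $\Omega(1/\sqrt{\log K})$-approximation, while for arbitrary instances we obtain $\Omega(1/\log K)$. If empty slots cost no attention, there is a randomized polynomial-time approximation scheme.
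\end{abstract}

\section{Introduction}
The value of a page of ads depends on how far down the user reads, and this depends in turn on the ads met along the way. In sponsored search auctions (SSAs), the standard description of this externality is the \emph{cascade} model \cite{AFMP,KM}. A user who has reached ad $j$ in slot $m$ moves on with probability $\lambda_{m+1}\gamma_j$, the product of a slot factor and an ad factor. For this model, Kempe and Mahdian \cite{KM} give a $(1/4-\epsilon)$-approximation of the social welfare and a QPTAS; see \cite{FG} for truthful mechanisms.

The product form cannot express that an ad suits one place on the page and is irritating in another. Gatti, Rocco, Serafino and Ventre \cite{GRSV} therefore introduce \emph{slot-ad} externalities, where the continuation probabilities form an arbitrary matrix $(\gamma_{m,j})$. They also vary the user's memory, through a window of $c$ slots, and the effect of an empty slot, which either preserves attention (\emph{reset}) or ends the scan (\emph{no reset}). They treat slot-ad externalities only for constant $c$, by a linear program of size exponential in $c$. Their results on unlimited memory concern externalities between pairs of ads, which can encode Longest Path.

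Other models with pair-specific parameters have constant-factor approximations. Examples are stream advertising \cite{IMV} and the first-click cascade of Balseiro \emph{et al.}\ \cite{Bal}, for which Jiang, Gao and Cai \cite{JGC} give a $1/2$-approximation that is truthful in expectation. In these models a position can be left unused at no cost.

This leaves a basic question that, to our knowledge, has not been considered. \emph{If we keep the unlimited memory of the cascade model and remove only its factorization, do its two guarantees survive?}

\subsection{Our contribution}
The problem in question is \csa$(K)$ in the notation of \cite{GRSV}. We show that the QPTAS survives and that, without reset and under the Exponential Time Hypothesis (ETH), the constant factor does not. Table \ref{tab} summarizes the bounds. All our algorithms are randomized, and ETH and Gap-ETH are assumed against randomized algorithms.

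\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & \textbf{no reset} & \textbf{no reset, mild} & \textbf{reset}\\ \hline
Polynomial time, limit$^\star$ & $O(1/\sqrt{\log K})$ & $O(1/\sqrt{\log K})$ & --\\ \hline
Polynomial time, achieved & $\Omega(1/\log K)$ & $\Omega(1/\sqrt{\log K})$ & $1-\epsilon$\\ \hline
Quasi-polynomial time, achieved & $1-\epsilon$ & $1-\epsilon$ & $1-\epsilon$\\ \hline
\end{tabular}
\caption{Fraction of the optimal welfare of \csa$(K)$ obtainable by randomized algorithms. The row marked $\star$ assumes Gap-ETH. An instance is mild if $\gamma_{m,j}\ge 1-1/\log K$ for all slots and real ads.}\label{tab}
\end{table}

Our main result determines, under Gap-ETH, the approximability of \emph{mild} instances without reset, those in which no real ad loses more than a $1/\log K$ fraction of its readers. For fixed $h$ and input size $|I|$, the best ratio obtainable in time $|I|^{\Theta(h)}$ is
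\[\Theta\big(\sqrt{h/\log K}\big)\]
(Theorems \ref{thm:hard} and \ref{thm:mild}). The bound is thus tight both in $K$ and in the exponent of the running time. ETH alone gives the hardness up to a power of $\log\log K$. Under Gap-ETH we also show that the $\log K$ in the exponent of our QPTAS (Theorem \ref{thm:qptas}) is necessary without reset. For instances that are not mild, a gap of $\sqrt{\log K}$ remains between our polynomial-time bounds.

The square root has the following origin. Attention can halve only $O(\log K)$ times before the rest of the page becomes irrelevant. Our reduction divides the page into $k$ zones, each spending about $G$ of these halvings, and the \emph{position} at which attention drops within a zone encodes a label. An algorithm that cannot find consistent labels can still collect a few zones in full, or blur the positions and collect a $1/G$ fraction of every zone. The two losses balance at $k\approx G\approx\sqrt{\log K}$. Our algorithm shows that one of these two strategies works on every mild instance.

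Several of our tools are borrowed. The QPTAS uses exact matching \cite{MVV} in the manner of Papadimitriou and Yannakakis \cite{PY}, and discards a low-attention tail as in \cite{KM,GRSV}. Rounding a matching by cutting alternating paths follows \cite{AFK,GRSZ}. The labeling instances that we reduce from are built by grouping clauses \cite{AIM,DM}, with dispersers as in \cite{CCK} and equality protocols as in \cite{KLM}. The new ingredients are the encoding of labels by positions (Lemma \ref{lem:red}) and the relaxation that matches it (Lemmata \ref{lem:stair} and \ref{lem:frac}).

\section{Model}
There are $N$ ads and $K\ge4$ slots, numbered from the top. Ad $j$ has \emph{weight} $w_j\ge0$, the product of its quality and its value per click. An allocation $\theta$ gives each slot $m$ either an ad $\theta(m)\in[N]$ or the empty ad $\bot$, with $w_\bot=0$. Only $\bot$ may be repeated. Given continuation probabilities $\gamma_{m,j}\in[0,1]$, the probability of reaching slot $m$ and the social welfare are
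\[\Gamma_m(\theta)=\prod_{l<m}\gamma_{l,\theta(l)},\qquad SW(\theta)=\sum_{m=1}^K\Gamma_m(\theta)\,w_{\theta(m)}.\]
\csa$(K)$ is the problem of maximizing $SW$. In \csa$(K)$-r (reset) we have $\gamma_{m,\bot}=1$, and in \csa$(K)$-nr (no reset) we have $\gamma_{m,\bot}=0$. We write $\theta^*$ for an optimal allocation and $\OPT$ for its welfare.

The \emph{length} of a pair $(m,j)$ is $\ell_{m,j}=\ln(1/\gamma_{m,j})$. Let $\gamma_{\min}$ be the least $\gamma_{m,j}$ with $j\ne\bot$. An instance is \emph{mild} if $\gamma_{\min}\ge1-1/\log K$, where $\log$ is in base 2. Inputs are rational, and $|I|$ is their encoding length.

An algorithm is an \emph{$\alpha$-approximation} if its expected welfare is at least $\alpha\,\OPT$. The best of $O(1/(\alpha\eta))$ independent runs then has welfare at least $(1-\eta)\alpha\,\OPT$ with probability at least $2/3$.

\subsection{Complexity assumptions}
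ETH \cite{IP} asserts that, for some $\delta_0>0$, satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $O(2^{\delta_0n})$. Call a formula \emph{$\epsilon_0$-far} if every assignment violates more than $\epsilon_0n$ clauses. Gap-ETH asserts that, for some $\delta_0,\epsilon_0,d_0>0$, time $O(2^{\delta_0n})$ does not suffice to distinguish satisfiable from $\epsilon_0$-far formulas in which each variable occurs in at most $d_0$ clauses (see \cite[Conjecture 7]{DM}). We assume both against bounded-error randomized algorithms.

We also use the quasi-linear PCP theorem \cite{BS,Din}. For some constants $\epsilon_0,b_0>0$, it maps in polynomial time a 3-CNF formula with $n$ clauses to one with $O(n\log^{b_0}n)$ clauses, which is satisfiable if the original is and $\epsilon_0$-far otherwise.

\section{\csa$(K)$ admits a QPTAS}\label{sec:qptas}
\begin{theorem}\label{thm:qptas}
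Let $0<\epsilon<1/2$. There are randomized algorithms giving:
\begin{enumerate}
\item[(i)] a $(1-\epsilon)$-approximation of \csa$(K)$, with or without reset, in time $(K/\epsilon)^{O(\log(K/\epsilon)/\epsilon)}\poly(|I|)$;
\item[(ii)] an $\Omega(1/\log K)$-approximation of \csa$(K)$-nr in polynomial time;
\item[(iii)] a $(1-\epsilon)$-approximation of \csa$(K)$-r in time $(K/\epsilon)^{O(\log(1/\epsilon)/\epsilon)}\poly(|I|)$.
\end{enumerate}
\end{theorem}

We scale the weights so that $\max_jw_j=1$. The idea is to measure attention only at a few \emph{checkpoints} $\tau_1<\dots<\tau_{h'}$. With $\tau_0=0$, let
\[F(\theta,\tau)=\sum_{i=1}^{h'}\Gamma_{\tau_i}(\theta)\sum_{\tau_{i-1}<m\le\tau_i}w_{\theta(m)}\ \le\ SW(\theta).\]
Let $\OPT_h$ be the maximum of $F$ with at most $h$ checkpoints. Placing the heaviest ad first shows that $1\le\OPT_h\le\OPT$.

\begin{proposition}\label{prop:check}
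For $0<\epsilon<1/4$, an allocation of expected welfare at least $(1-4\epsilon)\OPT_h$ can be computed in time $(K/\epsilon)^{O(h)}\poly(|I|)$.
\end{proposition}
\begin{proof}
Let $\eta=\epsilon/(2K)$, and let $C$ be a multiple of $\eta$ between $\ln(K/\epsilon)$ and $\ln(K/\epsilon)+1$. Round the weights down to multiples of $\eta$. Round the lengths up, by at most $2\eta$, to multiples of $\eta$, and cap them at $C$. If the rounded lengths above slot $m$ sum to $\tilde L$, put $\tilde\Gamma_m=e^{-\tilde L}$ when $\tilde L<C$ and $\tilde\Gamma_m=0$ otherwise. In the second case the true lengths sum to at least $C-\epsilon$. Hence $e^{-\epsilon}\Gamma_m-\epsilon/K\le\tilde\Gamma_m\le\Gamma_m$ in both cases, and the rounded objective satisfies $e^{-\epsilon}F-2\epsilon\le\tilde F\le F$.

Enumerate $\tau$. Then $\tilde F$ is determined by at most $2h$ integers: for each $i$, the rounded length above $\tau_i$ and the rounded weight in $(\tau_{i-1},\tau_i]$, in units of $\eta$. Each is at most $(K/\epsilon)^{O(1)}$ and is a sum over the pairs $(m,\theta(m))$. Writing them as digits in a large enough base gives a single integer cost for each pair, of size $(K/\epsilon)^{O(h)}$.

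After adding $K$ copies of $\bot$ and $N$ dummy slots, allocations correspond to perfect matchings. A perfect matching of a prescribed total cost, if one exists, can be found in randomized time polynomial in the size of the graph and the largest cost \cite{MVV}. We try all totals and keep the best allocation. With probability at least $1-\epsilon$, its welfare is at least $\max\tilde F\ge(1-3\epsilon)\OPT_h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qptas}]
Let the \emph{tail} consist of the slots with $\Gamma_m(\theta^*)<\delta$. For $\delta=\epsilon/K$, the tail contributes at most $\epsilon\le\epsilon\,\OPT$. With reset, the bound $\epsilon\,\OPT$ holds already for $\delta=\epsilon$, because emptying all earlier slots multiplies the tail's contribution by at least $1/\delta$.

Split the other slots into $h\le1+\ln(1/\delta)/\epsilon$ intervals, in each of which $\Gamma_m(\theta^*)$ varies by a factor of at most $e^{\epsilon}$. Checkpoints at their ends give $\OPT_h\ge e^{-\epsilon}(1-\epsilon)\OPT$. Proposition \ref{prop:check} now yields (i) and (iii), after rescaling $\epsilon$. For (ii), take $\epsilon$ constant and keep only the best interval, which shows that $\OPT_1=\Omega(\OPT/\log K)$.
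\end{proof}

\section{Mild \csa$(K)$-nr has ratio $\Theta(1/\sqrt{\log K})$ under Gap-ETH}
\subsection{Hardness}
\begin{theorem}\label{thm:hard}
There are constants $C,\epsilon>0$ such that none of the following guarantees for \csa$(K)$-nr can hold for all large $K$, even on mild instances with $\gamma_{\min}\ge1-K^{-1/9}$:
\begin{enumerate}
\item[(i)] under Gap-ETH, ratio $C\sqrt{h/\log K}$ in time $O(|I|^h)$, for any fixed $h\ge1$;
\item[(ii)] under ETH, ratio $(\log\log K)^C/\sqrt{\log K}$ in polynomial time;
\item[(iii)] under Gap-ETH, ratio $1-\epsilon$ in time $|I|^{o(\log K)}$.
\end{enumerate}
\end{theorem}

We reduce from a labeling problem. An instance is a bipartite graph with left vertices $1,\dots,k$, all of degree $\Delta$, and no isolated right vertex. Each left vertex has between $1$ and $U$ labels, and each right vertex has the label set $[B]$. Each edge \emph{accepts} a given set of pairs of labels. We denote by $\val$ the largest fraction of edges that accept under a single labeling.

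\begin{lemma}\label{lem:red}
Let $G\ge2$ be an integer and $Q=4^{Gk}$. Suppose that $B\le e^G/G$, $U\le Q^3$ and $3\Delta\le Q$. In time $Q^{O(1)}$ we can construct an instance of \csa$(K)$-nr with $Q^4\le K\le Q^9$ and $\gamma_{\min}\ge1-1/Q$ such that
\begin{enumerate}
\item[(a)] if $\val=1$, then $\OPT\ge(1-1/e)k$;
\item[(b)] in all cases, $\OPT\le(1-e^{-\val})k+O(k/G+1)$, with an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Replace each right vertex by $Q^4$ copies, called \emph{threads}. This does not change $\val$. The page has one \emph{zone} for each left vertex, in the order $1,\dots,k$. A thread \emph{visits} the zones adjacent to it, so each zone is visited by $M=\Delta Q^4$ threads. Put $\beta=1-1/M$, so that $1/4\le\beta^M\le1/e$. A tuple $\pi=(t,u,r,b)$ is \emph{valid} if thread $r$ visits zone $t$ and the edge $(t,r)$ accepts $(u,b)$.

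Zone $t$ starts with an \emph{entry slot} $E_{t,r,b}$ for each visiting thread $r$ and each $b\in[B]$. If $t$ is the first zone that $r$ visits, its $B$ entry slots there are identified into one. The zone continues with one \emph{block} for each label $u$ of $t$, in any order. The block lists first a \emph{reward slot} $R_\pi$ for every valid $\pi=(t,u,r,b)$, and then a \emph{toll slot} $T_\pi$ for every such $\pi$. Each slot thus belongs to one thread.

There are three kinds of ads, and each \emph{fits} only the slots listed below.
\begin{itemize}
\item For each thread $r$ visiting $t$ and each $b\in[B]$, a \emph{paying} ad $a_{t,r,b}$ has weight $\beta^{-GM(t-1)}/M$. It fits every $R_{t,u,r,b}$, with $\gamma=\beta$. If $r$ next visits zone $t'$, it also fits $E_{t',r,b}$, with $\gamma=1$.
\item For each valid $\pi=(t,u,r,b)$, an ad $a'_\pi$ has weight 0. It fits $T_\pi$ and $E_{t,r,b}$, both with $\gamma=1$.
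\item For each valid $\pi$, an ad $a''_\pi$ has weight 0. It fits $R_\pi$ with $\gamma=1$, and $T_\pi$ with $\gamma=\beta^{G-1}$.
\end{itemize}
All other pairs of a slot and a real ad have $\gamma=1-1/Q$. Since $\beta^{G-1}\ge1-G/M$, we have $\gamma_{\min}\ge1-1/Q$. Since $kB\le Q$, we have $M\le K\le3kBUM\le Q^9$. Each weight is at most $Q/M$, the weights sum to at most $kBQ\le Q^2$, and all numbers have $Q^{O(1)}$ bits.

\smallskip\noindent\emph{Proof of (a).} Let the labels $u_t,b_r$ be accepted by all edges. For each thread $r$ visiting $t$, let $\pi=(t,u_t,r,b_r)$, and place $a'_\pi$ in $E_{t,r,b_r}$, $a''_\pi$ in $T_\pi$ and $a_{t,r,b_r}$ in $R_\pi$. For every other valid $\pi$, place $a'_\pi$ in $T_\pi$ and $a''_\pi$ in $R_\pi$. Each remaining entry slot $E_{t',r,b}$ has $b\ne b_r$, and receives $a_{t,r,b}$, where $t$ is the previous zone visited by $r$.

Every slot is filled and no ad is repeated. Within a zone, the $M$ factors $\beta$ all precede the $M$ factors $\beta^{G-1}$, and all other factors are 1. So zone $t$ is reached with probability $\beta^{GM(t-1)}$, and contributes at least $\sum_{j=0}^{M-1}\beta^j/M=1-\beta^M\ge1-1/e$.

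\smallskip\noindent\emph{Proof of (b).} Fix any allocation. A slot is \emph{faulty} if it holds $\bot$ or an ad that does not fit it. A faulty slot has $\gamma\le1-1/Q$, so the faulty slots contribute at most $(Q/M)\sum_{j\ge0}(1-1/Q)^j\le1$ in total. Let $t_0$ be the zone of the $Q^2$-th faulty slot, or $t_0=k+1$ if there is none. The zones after $t_0$ contribute at most $Q^2e^{-Q}\le1$.

Call a thread \emph{clean} if none of its slots in the zones before $t_0$ is faulty. All but at most $Q^2$ threads are clean. Follow a clean thread $r$ through these zones. Its first entry slot holds some $a'_\pi$ with $\pi=(t,u,r,b)$, and we set $b_r=b$. The only other ad that fits $T_\pi$ is $a''_\pi$, so $T_\pi$ holds it. In the same way $R_\pi$ must then hold $a_{t,r,b}$. If $r$ next visits $t'<t_0$, the slot $E_{t',r,b}$ cannot hold $a_{t,r,b}$, so it holds some $a'_{\pi'}$ with the same $r$ and $b$, and the argument repeats.

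In this way $r$ determines one valid tuple $(t,u,r,b_r)$ in each zone $t<t_0$ that it visits. Call the reward and toll slots of these tuples \emph{regular}. Each zone before $t_0$ has at least $M-Q^2$ regular pairs of slots. Hence, for $t\le t_0$, the factors of the regular slots before zone $t$ multiply to at most
\begin{equation}\label{eq:reach}
\beta^{G(M-Q^2)(t-1)}\le\kappa\,\beta^{GM(t-1)},\qquad\text{where }\kappa=4^{Gk/Q^2}\le1+1/k.
\end{equation}
It remains to bound the contribution of paying ads that sit in fitting slots of the zones up to $t_0$. There are three cases.

\emph{Entry slots.} Here $a_{t,r,b}$ sits in a zone later than $t$. By (\ref{eq:reach}) it contributes at most $\kappa e^{-G}/M$. The total is at most $\kappa kBe^{-G}\le\kappa k/G$.

\emph{Reward slots that are not regular.} Number those that hold a fitting paying ad $j=0,1,\dots$ from the top of the page. Each has factor $\beta$, and these factors are not counted in (\ref{eq:reach}). So the $j$-th contributes at most $\kappa\beta^j/M$, and the total is at most $\kappa$.

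\emph{Regular reward slots.} Fix $t<t_0$. Let $u_t$ be the label whose block has the most regular reward slots, and let $y_tM$ be their number. Number the regular reward slots of the zone $j=0,1,\dots$. Within the zone, the $j$-th is preceded by $j$ regular reward slots and by at least $j-y_tM$ regular toll slots. Together they therefore contribute at most
\[\frac\kappa M\Big(\sum_{0\le j<y_tM}\beta^j+\sum_{i\ge0}\beta^{Gi}\Big)\le\kappa\Big(1-\beta^{y_tM}+\frac2G\Big)\le\kappa\Big(1-e^{-y_t}+\frac3G\Big).\]
Here we used $1-\beta^G\ge G/(2M)$ and $\beta^M\ge(1-1/M)/e$.

Put $y_t=0$ for $t\ge t_0$. The labels $u_t$ and $b_r$, completed arbitrarily, are accepted by at least $M\sum_ty_t$ of the $kM$ edges. Thus $\sum_ty_t\le k\cdot\val$, and by concavity $\sum_t(1-e^{-y_t})\le(1-e^{-\val})k$. Adding up all the contributions proves (b).
\end{proof}

The next lemma supplies labeling instances with the right parameters. Its hidden constants depend only on $\epsilon_0$.

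\begin{lemma}\label{lem:label}
Let $\Phi$ be a 3-CNF formula with $n$ clauses, and let $A$ be an integer with $1\le A\le\mathrm{polylog}\,n$. Put $G=\lceil\sqrt n/A\rceil$ and $k=AG$. For large $n$, we can construct in time $2^{O(n/A)}$ a labeling instance that meets the conditions of Lemma \ref{lem:red}, with $\val=1$ if $\Phi$ is satisfiable and $\val=O(1/G)$ if $\Phi$ is $\epsilon_0$-far.
\end{lemma}
\begin{proof}
Let $s=\lceil(4\ln k)/\epsilon_0\rceil$, $d=As$ and $D=\lceil4A/\epsilon_0\rceil$. We first find sets $S_1,\dots,S_k\subseteq[d]$, of size at most $s$, such that any $D$ of them leave at most $\epsilon_0d/2$ elements uncovered. If each set consists of $s$ independent uniform samples, this property fails with probability at most $k^D2^de^{-\epsilon_0Ds/2}$. This is below 1, because $\epsilon_0Ds/4\ge\max\{d,D\ln k\}$. Exhaustive search finds suitable sets in time $2^{\sqrt n\,\mathrm{polylog}\,n}$.

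Split the clauses into $d$ groups of at most $2n/d$ clauses. For $i\ne j$, let $X_{ij}=X_{ji}$ be the set of variables that occur in both groups $i$ and $j$, in a fixed order. Choose a prime $p$ between $3nk^3d^2$ and $6nk^3d^2$. For $r\in\mathbb F_p$, the \emph{fingerprint} of a binary string $y$ is $\sum_ly_lr^l\in\mathbb F_p$.

The labels of left vertex $t$ are the assignments to the variables of the groups in $S_t$. The right vertices are the elements $r\in\mathbb F_p$, each adjacent to all left vertices. A right label $b$ lists an element $b_{ij}=b_{ji}\in\mathbb F_p$ for each pair $i\ne j$. The edge $(t,r)$ accepts $(u,b)$ if $u$ satisfies the groups in $S_t$ and, for all $i\in S_t$ and $j\ne i$, the restriction of $u$ to $X_{ij}$ has fingerprint $b_{ij}$ at $r$.

Since $Gk\ge n/A$, we can take $U=2^{6n/A}\le Q^3$. Moreover $\Delta=p=n^{O(1)}$ and $B\le p^{d^2}=2^{\mathrm{polylog}\,n}$, so the other conditions hold for large $n$. If $\Phi$ is satisfiable, the restrictions and fingerprints of a satisfying assignment are accepted by all edges.

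Now let $\Phi$ be $\epsilon_0$-far, and fix a labeling with left labels $u_t$. Call $r$ \emph{bad} if, for some $t,t'$ and distinct $i\in S_t$, $j\in S_{t'}$, the restrictions of $u_t$ and $u_{t'}$ to $X_{ij}$ differ but have the same fingerprint at $r$. A nonzero polynomial of degree at most $3n$ has at most $3n$ roots. So at most $3nk^2d^2\le p/k$ values of $r$ are bad.

Suppose that $D$ edges accept at some $r$ that is not bad. For each group $i$ covered by the corresponding $D$ sets, choose one of these sets $S_t\ni i$, and assign the variables of the group according to $u_t$. The assignments of two covered groups $i,j$ both have fingerprint $b_{ij}$ on $X_{ij}$, so they agree there. They therefore combine into one assignment, which violates at most $(\epsilon_0d/2)(2n/d)=\epsilon_0n$ clauses. This is a contradiction. Hence $\val\le(D+1)/k=O(1/G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
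The instances of Lemma \ref{lem:red} have $\gamma_{\min}\ge1-K^{-1/9}$, so they are mild for large $K$.

Compose the two lemmata. Since $Gk=\Theta(n/A)$, the reduction takes time $2^{O(n/A)}$ and $\log K=\Theta(n/A)$. A satisfiable formula gives $\OPT\ge(1-1/e)AG$, while an $\epsilon_0$-far formula gives $\OPT=O(k/G+1)=O(A)$. The two cases are therefore separated by any approximation ratio that is a large enough constant multiple of
\[1/G=\Theta\big(\sqrt{A/\log K}\big).\]

For (i), let $A$ be a large enough constant multiple of $h$. The total running time $2^{O(hn/A)}$ is then $O(2^{\delta_0n})$, against Gap-ETH.

For (ii), first apply the quasi-linear PCP theorem, and then take $A=\lceil\log^{b_0+1}n\rceil$. The total time $2^{O(n/A)}$ is subexponential in the original number of clauses, and $A=(\log\log K)^{O(1)}$.

For (iii) we use a simpler labeling instance, with $k=\lceil\sqrt n\rceil$. The left vertices are $k$ groups of at most $k$ clauses, labeled by assignments to their variables. The right vertices are the variables, labeled by truth values. Each group is joined to its variables, and an edge accepts $(u,b)$ if $u$ satisfies the group and gives the variable the value $b$. We pad each left degree to $3k$ with new right vertices whose edges accept everything.

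A satisfiable formula gives $\val=1$. In any labeling, each clause violated by the right labels yields a rejecting edge between its group and one of its variables, and each edge arises from at most $d_0$ clauses. There are $3k^2\le12n$ edges, so an $\epsilon_0$-far formula gives $\val\le1-\epsilon_0/(12d_0)$. Lemma \ref{lem:red} with a large constant $G$ now separates the two optima by a constant factor. As $\log K$ and $\log|I|$ are $\Theta(\sqrt n)$, we have $|I|^{o(\log K)}=2^{o(n)}$.
\end{proof}

The only property of $\bot$ used in Lemma \ref{lem:red}, besides $w_\bot=0$, is $\gamma_{m,\bot}\le1-1/Q$. So Theorem \ref{thm:hard} still holds if an empty slot loses just a $K^{-1/9}$ fraction of the users, whereas a perfect reset allows an approximation scheme in polynomial time.

\subsection{Approximation algorithm}
\begin{theorem}\label{thm:mild}
For every integer $h$ with $1\le h\le\log K$, the mild instances of \csa$(K)$-nr admit a randomized $\Omega(\sqrt{h/\log K})$-approximation in time $K^{O(h)}\poly(|I|)$.
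\end{theorem}

We again scale the weights so that $\max_jw_j=1$. Without reset, only the first $\min\{N,K\}$ slots can contribute. We ignore the others, and we may assume that $\theta^*$ fills these slots with real ads. We replace the lengths by rational upper bounds within $1/K$, which divides the welfare of any allocation by at most $e$. Let $\Lambda=\lceil\ln2K\rceil$ and let $\sigma$ be the largest length of a real ad. By mildness, $\sigma\le1$ and $\sigma\Lambda=O(1)$.

A \emph{fractional allocation} of the first $n$ slots is a matrix $x\ge0$ with $\sum_jx_{m,j}=1$ for each $m\le n$ and $\sum_mx_{m,j}\le1$ for each ad $j$. Define
\[L_m(x)=\sum_{l<m}\sum_jx_{l,j}\ell_{l,j},\qquad W_m(x)=\sum_{l<m}\sum_jx_{l,j}w_j,\qquad V(x)=\sum_{m\le n}e^{-L_m(x)}\sum_jx_{m,j}w_j.\]

The algorithm has three steps. It guesses the shape of the curve traced by the points $(W_m,L_m)$ of $\theta^*$, but not the slots at which the curve turns. It then finds a fractional allocation that stays below a concave majorant of that curve. Finally, it rounds this allocation.

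\smallskip\noindent\underline{\emph{Step 1: guessing}.} A \emph{staircase} is a sequence of \emph{corners} $(z_i,\lambda_i)$, $i=1,\dots,k$, where $1\le z_1<\dots<z_k\le K$ are powers of two and $0\le\lambda_1<\dots<\lambda_k\le\Lambda$ are integers. It is specified by two subsets of sets of size $O(\log K)$, so there are $K^{O(1)}$ staircases. Put $\lambda_{k+1}=\lambda_k+1$ and
\[\phi_i=z_ie^{-\lambda_i},\qquad\mu_i=\sum_{l=i}^k\frac{\lambda_{l+1}-\lambda_l}{z_l}.\]
For each staircase and each $n$, we look for a fractional allocation of the first $n$ slots that satisfies the linear constraints
\begin{equation}\label{eq:lp}
L_m(x)\le\lambda_i+\mu_iW_m(x)\quad(m\le n,\ i\le k),\qquad W_{n+1}(x)\ge z_k,\qquad L_n(x)\le\Lambda.
\end{equation}

\begin{lemma}\label{lem:stair}
If $\OPT>2$, there are a staircase and an $n$ such that (\ref{eq:lp}) is feasible, $\OPT\le8e\sum_i\phi_i$, and any $h$ or fewer of the $\phi_i$ sum to at most $2\,\OPT_h$.
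\end{lemma}
\begin{proof}
Write $L_m,W_m$ for the values under $\theta^*$. The slots with $L_m>\Lambda$ contribute at most $Ke^{-\Lambda}\le1/2$. Let $Z>1$ be the total weight in the other slots. For each power of two $z\in[1,Z]$, let $\tau(z)$ be the first slot $m$ with $W_{m+1}\ge z$, and let $\lambda(z)=\lceil L_{\tau(z)}\rceil\le\Lambda$. The part of the cumulative weight between $z$ and $2z$ is collected no earlier than $\tau(z)$. Therefore
\[\OPT-\tfrac12\le1+e\sum_zze^{-\lambda(z)}.\]
For each value taken by $\lambda(z)$, keep only the largest $z$. This gives a staircase and retains at least half of the sum. So $\OPT/4\le\OPT-3/2\le2e\sum_i\phi_i$.

We claim that the first $n=\tau(z_k)$ slots of $\theta^*$ satisfy (\ref{eq:lp}). The last two constraints are immediate. Given $m\le n$, let $j$ be the least index with $m\le\tau(z_j)$, so that $L_m\le\lambda_j$. This settles the constraints with $i\ge j$. For $i<j$ we have $W_m\ge z_{j-1}$, and so
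\[\lambda_j-\lambda_i=\sum_{l=i}^{j-1}(\lambda_{l+1}-\lambda_l)\le\mu_iW_m.\]

Finally, choose at most $h$ corners, and use their slots $\tau(z_i)$ as checkpoints for $\theta^*$. For each chosen $i$, the part of the cumulative weight in $(z_i/2,z_i]$ is collected no later than $\tau(z_i)$. So $F$ counts it with a factor of at least $e^{-\lambda_i}$. These parts are disjoint, and hence $F$ is at least half the sum of the chosen $\phi_i$.
\end{proof}

\smallskip\noindent\underline{\emph{Step 2: relaxing}.} A solution of (\ref{eq:lp}) keeps a share of the value of every corner.

\begin{lemma}\label{lem:frac}
Every solution $x$ of (\ref{eq:lp}) has $V(x)\ge\frac15\sum_i\phi_i/(z_i\mu_i)$. Moreover, $\sum_iz_i\mu_i\le2(\Lambda+1)$.
\end{lemma}
\begin{proof}
Fix $i$. Since $1/\mu_i\le z_i\le z_k$, there is a first slot $m\le n$ with $W_{m+1}(x)\ge1/\mu_i$. It has $W_m(x)<1/\mu_i$, and so $L_m(x)\le\lambda_i+1$.

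Let $\omega(y)$ be the total weight that $x$ places in slots $l$ with $e^{-L_l(x)}\ge y$. Then $V(x)=\int_0^1\omega(y)\,dy$, and we have shown that $\omega(y)\ge1/\mu_i$ for $y\le e^{-\lambda_i-1}$. It follows that
\[V(x)\ge\sum_i\frac{e^{-\lambda_i-1}-e^{-\lambda_{i+1}-1}}{\mu_i}\ge(e^{-1}-e^{-2})\sum_i\frac{e^{-\lambda_i}}{\mu_i}\ge\frac15\sum_i\frac{\phi_i}{z_i\mu_i}.\]
For the second claim, $\sum_iz_i\mu_i=\sum_l(\lambda_{l+1}-\lambda_l)\sum_{i\le l}z_i/z_l$, and the inner sum is less than 2.
\end{proof}

\smallskip\noindent\underline{\emph{Step 3: rounding}.} This is the only step that needs mildness. The rounding leaves $O(\Lambda)$ slots unfilled on average, and mildness lets us fill them with arbitrary ads.

\begin{lemma}\label{lem:round}
Given a fractional allocation $x$ of the first $n$ slots with $L_n(x)\le\Lambda$, we can sample in polynomial time an allocation $\theta$ with $\mathbb E[SW(\theta)]=\Omega(V(x))$.
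\end{lemma}
\begin{proof}
Add $N-n$ dummy slots and extend $x$ to a doubly stochastic matrix. We regard slot-ad pairs as edges of a complete bipartite graph. The lengths at slot $n$ and at the dummy slots play no role, so we set them to 0.

\emph{Sparsifying.} Let $d_m=\lceil L_m(x)\rceil$. Consider the polytope of doubly stochastic matrices $y$ with $L_m(y)\le d_m$ for all $m\le n$. At most $\Lambda+1$ of these length constraints are needed, one for the last slot with each value of $d_m$. Let $y$ be a vertex maximizing $\sum_{m\le n}\sum_je^{-d_m}w_jy_{m,j}$, with the coefficients approximated by rationals within a constant factor. Since $x$ is in the polytope, $V(y)=\Omega(V(x))$. Also $\sum_fy_f\ell_f\le\Lambda$, where $f$ ranges over all edges.

Let $H$ be the graph formed by the edges with $0<y_f<1$. All its degrees are at least 2. The perturbations supported on $H$ that preserve row and column sums form a space of dimension $|E(H)|-|V(H)|+\#\text{components}$. As $y$ is a vertex, this dimension is at most $\Lambda+1$. So $H$ has $O(\Lambda)$ components, and its degrees exceeding 2 sum to $O(\Lambda)$. Its edges thus split into $O(\Lambda)$ \emph{strands}, that is, paths, possibly closed, whose internal vertices have degree 2 in $H$. Along a strand, the values of $y$ alternate between some $\alpha$, on the odd edges, and $1-\alpha$, on the even edges.

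\emph{Sampling.} Cut each strand into consecutive \emph{pieces} of total length at most 2, all but the last having length at least 1. This is possible because $\sigma\le1$. Independently in each piece, select the odd edges of the strand with probability $\alpha$, and the even edges otherwise. Also select all edges with $y_f=1$. Each edge $f$ is then selected with probability $y_f$. Two adjacent edges of one piece are never both selected, since closed strands have an even number of edges.

Order the selected edges uniformly at random, and \emph{keep} an edge if it precedes all selected edges adjacent to it. The kept edges form a matching. Complete it arbitrarily to a perfect matching, and let $\theta$ be its restriction to the first $n$ slots.

\emph{The completion is small.} Call a vertex \emph{defective} if it does not meet exactly one selected edge. Only the ends of strands and the cut points between pieces can be defective. A slot missed by the kept edges lies on an edge of $H$ with a defective endpoint. So the completion adds at most
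\[Y=2\,(\#\text{strands})+2\,(\#\text{defective cut points})\]
edges. A cut point is defective with probability $2\alpha(1-\alpha)$. The number of cut points on a strand is at most its length, and $\alpha(1-\alpha)\le y_f$ for each of its edges. Hence the expected number of defective cut points is at most $2\sum_fy_f\ell_f\le2\Lambda$. Fixing the outcome of one piece affects at most two cut points, so $\mathbb E[Y]=O(\Lambda)$ also under such a conditioning.

\emph{The value of one edge.} Fix $f=(m,j)$ with $m\le n$ and $y_f>0$, and condition on $f$ being selected. The edges adjacent to $f$ have total $y$-value at most 2, so at most 2 of them are selected on average. By convexity of $1/(1+t)$, the event $\mathcal E$ that $f$ is kept has probability at least $1/3$.

For a piece $P$, let $X_P\in[0,2]$ be the length of its selected edges in slots above $m$, and let $\bar X_P$ be the unconditional mean of $X_P$. Then
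\[L_m(\theta)\le L_m(y)+\sum_P(X_P-\bar X_P)+\sigma Y.\]
We bound the expectation of the right-hand side given $\mathcal E$. The piece containing $f$, if there is one, adds at most 2. Any other piece that has no edge adjacent to $f$ is independent of $\mathcal E$, and adds 0. Each remaining piece has an edge $f'$ adjacent to $f$, and satisfies $\mathbb E|X_P-\bar X_P|\le4\alpha(1-\alpha)\le4y_{f'}$. These bounds sum to at most 8. Conditioning on $\mathcal E$ at most triples the mean of a nonnegative variable, so
\[\mathbb E[L_m(\theta)\mid\mathcal E]\le L_m(y)+2+24+O(\sigma\Lambda)=L_m(y)+O(1).\]
By Jensen's inequality, $f$ contributes at least $(y_f/3)\,w_j\,e^{-L_m(y)-O(1)}$ to the expected welfare. Summing over $f$ gives $\mathbb E[SW(\theta)]=\Omega(V(y))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mild}]
Run the algorithm of Proposition \ref{prop:check} with $\epsilon=1/8$. For every staircase and every $n$ for which (\ref{eq:lp}) is feasible, also round one solution by Lemma \ref{lem:round}. Return the best allocation found, and let $\mathrm{ALG}$ be its expected welfare. Then $\mathrm{ALG}\ge\OPT_h/2\ge1/2$, so we may assume that $\OPT>2$.

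Take the staircase of Lemma \ref{lem:stair}, and put $\rho=\sqrt{(\log K)/h}\ge1$. By Lemmata \ref{lem:frac} and \ref{lem:round}, the corners with $z_i\mu_i\le\rho$ satisfy
\[\sum_{i:\,z_i\mu_i\le\rho}\phi_i\le\rho\sum_i\frac{\phi_i}{z_i\mu_i}=O(\rho)\,\mathrm{ALG}.\]
By Lemma \ref{lem:frac}, there are at most $2(\Lambda+1)/\rho=O(\rho h)$ other corners. Split them into $O(\rho)$ sets of size at most $h$. By Lemma \ref{lem:stair}, their values $\phi_i$ sum to $O(\rho)\OPT_h=O(\rho)\,\mathrm{ALG}$. Hence $\OPT\le8e\sum_i\phi_i=O(\rho)\,\mathrm{ALG}$.
\end{proof}

\section{Conclusions}
The two guarantees of the cascade model behave differently once its factorization is removed. A randomized QPTAS exists for every matrix of continuation probabilities. Without reset and under ETH, no polynomial-time algorithm achieves a constant factor, and so no polynomial-time truthful mechanism does either. For mild instances without reset, Gap-ETH fixes the best polynomial-time ratio at $\Theta(1/\sqrt{\log K})$.

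We do not know whether this ratio is achievable on all instances. The relaxation (\ref{eq:lp}) does not rely on mildness, but when some continuation probabilities are close to 0, a single slot left unfilled by the rounding can cost the rest of the page. We also leave open whether our algorithms can be derandomized, and whether truthful mechanisms can match them.

\begin{thebibliography}{99}\small
\bibitem{AIM} S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In \emph{CCC}, 2014.
\bibitem{AFMP} G. Aggarwal, J. Feldman, S. Muthukrishnan, and M. P\'al. Sponsored search auctions with Markovian users. In \emph{WINE}, 2008.
\bibitem{AFK} S. Arora, A. Frieze, and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. \emph{Math. Program.}, 92, 2002.
\bibitem{Bal} S. Balseiro, K. Bhawalkar, Y. Deng, Z. Feng, J. Mao, A. Mehta, V. Mirrokni, R. Paes Leme, D. Wang, and S. Zuo. Position auctions in AI-generated content. In \emph{WWW}, 2026. arXiv:2506.03309.
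\bibitem{BS} E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. \emph{SIAM J. Comput.}, 38(2), 2008.
\bibitem{CCK} P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In \emph{FOCS}, 2017.
\bibitem{Din} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54(3), 2007.
\bibitem{DM} I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867, 2018.
\bibitem{FG} G. Farina and N. Gatti. Adopting the cascade model in ad auctions: Efficiency bounds and truthful algorithmic mechanisms. \emph{J. Artif. Intell. Res.}, 59:265--310, 2017.
\bibitem{GRSV} N. Gatti, M. Rocco, P. Serafino, and C. Ventre. Towards better models of externalities in sponsored search auctions. \emph{Theoret. Comput. Sci.}, 745:150--162, 2018. We refer to the version arXiv:1604.04095.
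\bibitem{GRSZ} F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen. New approaches to multi-objective optimization. \emph{Math. Program.}, 146, 2014.
\bibitem{IMV} S. Ieong, M. Mahdian, and S. Vassilvitskii. Advertising in a stream. In \emph{WWW}, 2014.
\bibitem{IP} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.}, 62(2), 2001.
\bibitem{JGC} T. Jiang, M. Gao, and S. Cai. A truthful-in-expectation 2-approximation for pair-specific cascade auctions in AI-generated content. arXiv:2610.34236, 2026.
\bibitem{KLM} Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. \emph{J. ACM}, 66(5), 2019.
\bibitem{KM} D. Kempe and M. Mahdian. A cascade model for externalities in sponsored search. In \emph{WINE}, 2008.
\bibitem{MVV} K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1), 1987.
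\bibitem{PY} C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}, 2000.
\end{thebibliography}

\end{document}
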